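# The Deterministic Evaluation Complexity of Finite Termination at a Nondegenerate Vertex of a Monotone Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Tseng showed that one projection makes any convergent method for a monotone variational inequality finite, provided that $-F(x^*)$ is interior to the normal cone at the solution $x^*$. We determine how soon termination can be guaranteed. Let $\kappa=LD/\delta$, where $L$ is a Lipschitz constant of $F$, $D$ bounds the diameter of the feasible set in $\Re^n$, and $\delta$ is the radius of a ball about $-F(x^*)$ inside the normal cone. Suppose that the tangent cone at $x^*$ has at most $n$ generators, as it does when the active constraint gradients are linearly independent. For $\kappa$ large and $n\ge\kappa$, the optimal worst-case number of evaluations for deterministic methods is of order $\min\{\kappa,(\kappa^2\ln n)^{1/3}\}$. For convex minimization with function values and gradients, it is of order $\min\{\kappa^{1/2},(\kappa^2\ln n)^{1/5}\}$. The lower bounds allow derivatives of all orders. Only evaluations are counted, not arithmetic work.

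**Keywords:** monotone variational inequalities, finite termination, nondegeneracy, oracle complexity, Gaussian width

## 1. Introduction

Let $X\subset\Re^n$ be nonempty, compact and convex, and let $F:\Re^n\to\Re^n$ be monotone and Lipschitz continuous with constant $L$. We study the variational inequality (VI) that asks for an $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge 0\quad\forall x\in X.$$
For $\alpha>0$, write $y_\alpha(x):=\mathrm{Proj}_X[x-\alpha F(x)]$.

Solodov and Tseng [18] developed methods for this problem based on the D-gap function. They also proved [18, Theorem 4] that if
$$-F(x^*)\in\operatorname{int}N_X(x^*),\tag{1}$$
then $x^*$ is the only solution, and the iterates $x^k$ of any convergent method satisfy $y_\alpha(x^k)=x^*$ from some index on. Related finite termination results appear in [1, 4, 11, 12]. The theorem in [18] does not bound the index. We ask how small it can be made by any choice of method.

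The ball of radius $\delta>0$ about $-F(x^*)$ lies in $N_X(x^*)$ if and only if
$$\psi(x):=F(x^*)^T(x-x^*)\ \ge\ \delta\|x-x^*\|\quad\forall x\in X.\tag{2}$$
We assume (2), fix $D\ge\operatorname{diam}(X)$, and put $\kappa:=LD/\delta$. Restarting the extragradient method [6, 14] finds $x^*$ with $O(\kappa)$ evaluations of $F$. In the *gradient case*, where $F=\nabla f$ with $f$ convex, restarting an accelerated method takes $O(\kappa^{1/2})$ evaluations. These bounds follow from standard restart arguments (see [17]), and they are the best we know of for general $X$ in high dimension.

We show that both exponents drop under the usual constraint qualification. Assume that, for some $m\ge2$, the tangent cone of $X$ at $x^*$ has the form
$$T_X(x^*)=\operatorname{cone}\{e^1,\dots,e^j\},\qquad \|e^i\|=1,\quad j\le m.\tag{3}$$
If $X$ is described near $x^*$ by smooth constraints whose active gradients are linearly independent, then (1) makes this cone simplicial, and (3) holds with $m=n$. This covers boxes and all simple polytopes. Define
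$$Q_1(\kappa,m):=\min\{\kappa,(\kappa^2\ln m)^{1/3}\},\qquad Q_2(\kappa,m):=\min\{\kappa^{1/2},(\kappa^2\ln m)^{1/5}\}.$$

Theorem 1 shows that, under (2) and (3), $O(Q_1)$ evaluations suffice to find $x^*$ exactly, and $O(Q_2)$ suffice in the gradient case. Thus the restart bounds can be of optimal order only when exponentially many edges meet at the solution. Theorem 2 gives matching lower bounds for deterministic methods on products of simplices, with $m=n$, for all large $\kappa$ and all $n\ge\kappa$. It also gives lower bounds of order $\kappa^{2/3}$ and $\kappa^{2/5}$ on cubes.

Our model is that of [16]. A method is deterministic, knows $X,L,\delta,m$, and is charged only for calls to an oracle. For the upper bounds, a call at $x$ returns $F(x)$, together with $f(x)$ in the gradient case. For the lower bounds, calls may be made anywhere in $\Re^n$, and the oracle may be any *local* one. This means that its answer at $x$ is the same for any two mappings (in the gradient case, any two functions $f$) that agree near $x$. The D-gap function and its gradient are computed from $X$, $F(x)$ and $\nabla F(x)$. Hence the lower bounds apply to every deterministic implementation of the algorithms in [18], whatever the parameter rules, descent method and stopping test.

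The closest work in technique is that of Loginov et al. [9]. For polytopes inside an $\ell_1$ ball of radius $R$, they obtain errors $LR^2/N^2$ for monotone VI and $LR^2/N^3$ for convex minimization after $N$ calls, up to logarithmic factors. They use the fact that Steiner points of nested sets move little [3]. Our subroutines in Section 3 are their cutting and level schemes with a different center, which saves a logarithm.

On a box, $\psi(x)\ge\delta\|x-x^*\|_1$, so such schemes could be restarted on shrinking $\ell_1$ balls. For general $X$ no such norm is available, because the edges at $x^*$ are unknown. Our main device is instead to solve a VI over a convex hull of Steiner points, a set that *excludes* $x^*$. The result is one linear cut that keeps $x^*$ and halves the Gaussian width of the region under search. The lower bounds adapt the resisting oracles of [5, 16] to a solution that must be a sharp vertex of a polytope known in advance.

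Throughout, $\|\cdot\|$ is the Euclidean norm and $N_X(x)$ is the normal cone. We write $\xi$ for a standard Gaussian vector and $\mathsf E$ for expectation. Constants in $O(\cdot)$ are absolute. A *body* is a nonempty compact convex set, possibly without interior.

## 2. Gaussian width and two centers

For a body $C$, let $h_C(\xi):=\max_{z\in C}\xi^Tz$. For almost every $\xi$, the maximizer is unique and equals $\nabla h_C(\xi)$. The *Gaussian width* and the *Steiner point* of $C$ are
$$w(C):=\mathsf E\,h_C(\xi),\qquad \operatorname{st}(C):=\mathsf E\,\nabla h_C(\xi)\in C.$$
The width is translation invariant and monotone under inclusion. Comparing $C$ with a longest segment in it gives
$$\operatorname{diam}(C)\le\sqrt{2\pi}\,w(C).\tag{4}$$

We use the following known facts.

* **(F1)** [2, Section 2.5 and Theorem 3.20]. The convex hull of $j$ vectors of norm at most one has width at most $\sqrt{2\ln j}$. Also, $\operatorname{Var}Y(\xi)\le\mathsf E\|\nabla Y(\xi)\|^2$ for every Lipschitz function $Y$.
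* **(F2)** [10, Lemma 5.12]. A half-space containing the centroid of a log-concave probability density has probability at least $1/e$.
* **(F3)** [13, 19]. For every body $Z\subset\Re^n$ and every $\sigma>0$,
$$\Phi_\sigma(Z):=(2\pi\sigma^2)^{-n/2}\int \exp\Big(-\frac{\operatorname{dist}(x,Z)^2}{2\sigma^2}\Big)dx\ \le\ e^{w(Z)/\sigma}.$$

Put $\omega:=\sqrt{2\ln(m+1)}$. Our first lemma shows that $\psi$ is large at the Steiner point of every wide subset of $X$.

**Lemma 1.** *Assume (2) and (3). Then every body $C\subset X$ satisfies*
$$\psi(\operatorname{st}(C))\ \ge\ \frac{\delta\,w(C)}{54\,\omega}.$$

**Proof:** Let $r:=\psi(\operatorname{st}(C))$ and $C_1:=\{x\in C:\psi(x)\le27r\}$. This is a body, since it contains $\operatorname{st}(C)$.

By (2) and continuity, $F(x^*)^Te^i\ge\delta$ for each $i$. Any $x\in X$ can be written as $x^*+\sum_it_ie^i$ with $t_i\ge0$, and then $\psi(x)\ge\delta\sum_it_i$. Hence
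$$C_1\subset x^*+(27r/\delta)\operatorname{conv}\{0,e^1,\dots,e^j\},$$
and (F1) gives $w(C_1)\le27r\omega/\delta$. It remains to show that $w(C)\le2w(C_1)$.

Let $Y:=h_C-h_{C_1}\ge0$. Since $\psi$ is affine, the nonnegative variable $\psi(\nabla h_C(\xi))$ has mean $r$. By Markov's inequality, $\nabla h_C(\xi)\in C_1$ with probability at least $26/27$, and in that event $Y=0$. Almost everywhere, $\nabla Y$ is a difference of two points of $C$, so (F1) gives $\operatorname{Var}Y\le\operatorname{diam}(C)^2$. By the Cauchy–Schwarz inequality,
$$(\mathsf EY)^2\le\tfrac1{27}\mathsf EY^2\le\tfrac1{27}\big(\operatorname{diam}(C)^2+(\mathsf EY)^2\big).$$
Using (4), we conclude that
$$w(C)-w(C_1)=\mathsf EY\le\sqrt{2\pi/26}\;w(C)\le w(C)/2.\qquad\square$$

The second lemma provides a center that can be cut off deeply only a few times. Volume arguments for enlarged bodies are used in a similar way in [3, 8].

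**Lemma 2.** *Let $A$ be a body and $\gamma>0$. One can assign to each body $Z\subset A$ a point $c(Z)\in Z$ with the following property. For any bodies $A=Z_0\supset Z_1\supset\cdots$, the number of indices $t$ with $\operatorname{dist}(c(Z_{t-1}),Z_t)\ge\gamma$ is at most*
$$J(A,\gamma):=\min\Big\{\frac{\operatorname{diam}(A)^2}{\gamma^2},\ \frac{7w(A)}{\gamma}\Big\}.$$

**Proof:** We give one rule for each term and use the better rule.

For the first term, fix $a\in A$ and let $c(Z):=\mathrm{Proj}_Z[a]$. Then
$$\|c(Z_t)-a\|^2\ge\|c(Z_{t-1})-a\|^2+\|c(Z_t)-c(Z_{t-1})\|^2,$$
and summing gives the bound.

For the second term, let $\sigma:=\gamma/2$, and let $c(Z)$ be the centroid of the log-concave function
$$\varphi_Z(x):=\exp\big(-\operatorname{dist}(x,Z)^2/(2\sigma^2)\big).$$
Its gradient, $-\varphi_Z(x)(x-\mathrm{Proj}_Z[x])/\sigma^2$, integrates to zero. Thus $c(Z)$ is an average of the points $\mathrm{Proj}_Z[x]$ and belongs to $Z$.

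Suppose that $Z'\subset Z$ and $\operatorname{dist}(c(Z),Z')\ge\gamma$. Choose a unit vector $u$ with $u^T(c(Z)-z)\ge\gamma$ for all $z\in Z'$, and let $H:=\{x:u^Tx\ge u^Tc(Z)\}$. For $x\in H$ and $z\in Z'$,
$$\|x-z\|^2=\|x-\gamma u-z\|^2+2\gamma u^T(x-z)-\gamma^2\ge\|x-\gamma u-z\|^2+\gamma^2.$$
Hence $\varphi_{Z'}(x)\le e^{-2}\varphi_{Z'}(x-\gamma u)$ on $H$. Outside $H$ we use $\varphi_{Z'}\le\varphi_Z$ and (F2). Together these give
$$\Phi_\sigma(Z')\le e^{-2}\Phi_\sigma(Z')+(1-e^{-1})\Phi_\sigma(Z),$$
that is, $\Phi_\sigma(Z')\le\Phi_\sigma(Z)/(1+e^{-1})$.

The sequence $\Phi_\sigma(Z_t)$ is nonincreasing and at least one. By (F3), such a decrease occurs at most $2w(A)/(\gamma\ln(1+e^{-1}))\le7w(A)/\gamma$ times. □

## 3. Affine certificates

Let $A\subset X$ be a body, which need not contain $x^*$, and let $\epsilon>0$. An *$\epsilon$-certificate for $A$* is a point $\bar x\in A$ together with an affine function $\Lambda$ such that
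$$\Lambda(z)\le\epsilon\quad\forall z\in A,\qquad\Lambda(x^*)\ge\psi(\bar x).\tag{5}$$
This is a form of the accuracy certificates in [15]. We compute certificates by the schemes of [9], the second of which builds on [7], using the centers of Lemma 2. The costs are expressed through
$$P:=\frac{L\operatorname{diam}(A)^2}{\epsilon},\qquad R:=\frac{L\,w(A)^2}{\epsilon}.\tag{6}$$

**Lemma 3.** *An $\epsilon$-certificate for $A$ can be found with $O(1+\min\{P,R^{1/2}\})$ calls, all at points of $A$.*

**Proof:** Let $\gamma:=\sqrt{2\epsilon/L}$ and $Z_0:=A$. While $Z_{t-1}\ne\emptyset$, set
$$c:=c(Z_{t-1}),\qquad y^t:=\mathrm{Proj}_A[c-F(c)/L],$$
$$Z_t:=\{z\in Z_{t-1}:F(y^t)^T(y^t-z)\ge\epsilon\}.$$
For $z\in A$, the projection inequality and Lipschitz continuity give
$$F(y^t)^T(y^t-z)\le L(c-y^t)^T(y^t-z)+L\|c-y^t\|\|y^t-z\|\le\tfrac L2\|c-z\|^2.$$
So every point of $Z_t$ is at distance at least $\gamma$ from $c$. By Lemma 2, $Z_T=\emptyset$ for some $T\le J(A,\gamma)+1$. At that point $2T$ calls have been made, which is within the stated bound.

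By the minimax theorem, there are convex weights $\lambda_t$ such that
$$\Lambda(z):=\sum_t\lambda_tF(y^t)^T(y^t-z)<\epsilon\quad\forall z\in A.$$
Let $\bar x:=\sum_t\lambda_ty^t$. Monotonicity gives $\Lambda(x^*)\ge\sum_t\lambda_t\psi(y^t)=\psi(\bar x)$. □

**Lemma 4.** *In the gradient case, an $\epsilon$-certificate for $A$ can be found with $O(\ln(2+P)+\min\{P^{1/2},R^{1/3}\})$ calls, all at points of $A$.*

**Proof:** Write $f_y(z):=f(y)+F(y)^T(z-y)$. We maintain a point $\bar x\in A$ and a convex combination $a$ of such linearizations, with gap $G:=f(\bar x)-\min_Aa$. Once $G\le\epsilon$, the function $\Lambda:=f(\bar x)-a$ satisfies (5), because
$$\Lambda(x^*)\ge f(\bar x)-f(x^*)\ge\psi(\bar x).$$
Initially, take $a=f_y$ for some $y\in A$, and let $\bar x$ minimize $a$ over $A$. Then $G\le L\operatorname{diam}(A)^2/2$.

We describe a stage that reduces a gap $G>\epsilon$ to at most $3G/4$. Let $T$ be the least positive integer for which $\gamma:=\sqrt{GT/(4L)}$ satisfies $J(A,\gamma)\le T$. Then
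$$T\le1+\min\big\{(4L\operatorname{diam}(A)^2/G)^{1/2},\ (196Lw(A)^2/G)^{1/3}\big\}.\tag{7}$$
Put $\tau:=1/T$, $\ell:=f(\bar x)-G/2$, $x:=\bar x$ and $Z_0:=A$. For $t=1,\dots,3T$, set
$$c:=c(Z_{t-1}),\qquad y:=(1-\tau)x+\tau c,\qquad Z_t:=\{z\in Z_{t-1}:f_y(z)\le\ell\}.$$

If $Z_t=\emptyset$, the minimax theorem gives a convex combination of linearizations that exceeds $\ell$ on $A$. We take it as the new $a$ and end the stage with a gap below $G/2$.

Otherwise, let $p:=\mathrm{Proj}_{Z_t}[c]$. If $\|p-c\|\ge\gamma$, leave $x$ unchanged. If $\|p-c\|<\gamma$, replace $x$ by $x^+:=(1-\tau)x+\tau p$, which satisfies
$$f(x^+)\le f_y(x^+)+\tfrac L2\tau^2\gamma^2\le(1-\tau)f(x)+\tau(\ell+G/8).$$
If no $Z_t$ is empty, Lemma 2 shows that at least $2T$ replacements occur. The final $x$ then satisfies
$$f(x)-\ell-G/8\le e^{-2}\cdot3G/8\le G/8.$$
Thus $f(x)\le f(\bar x)-G/4$, and we take $x$ as the new $\bar x$.

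A stage costs at most $3T+1$ calls, and there are $O(\ln(2+P))$ stages. Summing (7) over the geometrically decreasing gaps $G>\epsilon$ proves the bound. □

## 4. A method based on halving the width

The final step of our method is the projection used in [18, Theorem 4]. Suppose that $\|x-x^*\|\le\delta/(2L)$. Then $b:=L(x-x^*)-F(x)+F(x^*)$ has norm at most $\delta$, and $x-F(x)/L=x^*+(b-F(x^*))/L$. Therefore
$$\|x-x^*\|\le\delta/(2L)\quad\Longrightarrow\quad y_{1/L}(x)=x^*.\tag{8}$$

**Algorithm 1.** *Set $C_0:=X$. For $k=0,1,\dots$, perform the following iteration.*

***Iteration $k$.*** *Let $W_k:=w(C_k)$. If $W_k\le\delta/(6L)$, return $y_{1/L}(\operatorname{st}(C_k))$. Otherwise, set*
$$A_k:=\operatorname{cl}\operatorname{conv}\{\operatorname{st}(C):C\subset C_k\text{ a body},\ w(C)\ge W_k/2\},\qquad\epsilon_k:=\frac{\delta W_k}{216\,\omega}.$$
*Compute an $\epsilon_k$-certificate $(\bar x^k,\Lambda_k)$ for $A_k$ by Lemma 3, or by Lemma 4 in the gradient case. Set*
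$$C_{k+1}:=\{z\in C_k:\Lambda_k(z)\ge2\epsilon_k\}.$$

**Note 1.** The set $A_k$ contains $\operatorname{st}(C_k)$ and is contained in $C_k$. It is determined by $C_k$ alone, so forming it costs no calls. We make no claim that it can be formed efficiently.

**Note 2.** The method does not use the vectors $e^i$ in (3). Nothing is assumed about the boundary of $X$ away from $x^*$, and $X$ need not be a polytope.

**Theorem 1.** *Assume (2) and (3), with $\kappa\ge2$ and $m\ge2$. There is a deterministic method that returns $x^*$ after $O(Q_1(\kappa,m))$ calls, all at points of $X$. In the gradient case, $O(Q_2(\kappa,m))$ such calls suffice.*

**Proof:** We first show by induction that Algorithm 1 satisfies
$$x^*\in C_{k+1},\qquad W_{k+1}<W_k/2.\tag{9}$$
Since $\psi$ is affine, Lemma 1 gives $\psi\ge\delta W_k/(108\omega)=2\epsilon_k$ on $A_k$. By (5), $\Lambda_k(x^*)\ge\psi(\bar x^k)\ge2\epsilon_k$, so $x^*\in C_{k+1}$. Also by (5), $C_{k+1}$ is disjoint from $A_k$. If $W_{k+1}\ge W_k/2$, then $\operatorname{st}(C_{k+1})$ would lie in both sets. This proves (9).

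The algorithm therefore stops. When it does, (4) gives $\operatorname{diam}(C_k)\le\delta/(2L)$, and (8) shows that the output is $x^*$.

To count the calls, put $K:=\kappa\omega$ and $t_k:=W_k/D$. By (3), $X-x^*$ lies in a ball of radius $D$ in a subspace of dimension at most $m$. Hence $t_0\le\sqrt m$. Every nonfinal iteration has $t_k>1/(6\kappa)$, so there are $O(\ln m+\ln\kappa)$ iterations. In iteration $k$, the quantities (6) satisfy
$$P\le216K/t_k,\qquad R\le216Kt_k.$$

By Lemma 3, this iteration costs $O(1+\min\{K/t_k,(Kt_k)^{1/2}\})$ calls. Use the first term of the minimum when $t_k\ge K^{1/3}$ and the second otherwise. By (9), both sums are dominated by geometric series, and the total is
$$O(K^{2/3}+\ln m).$$
If $\ln m\le\kappa$, this is $O((\kappa^2\ln m)^{1/3})=O(Q_1)$.

In the gradient case, iteration $k$ costs
$$O\big(\ln(2+K/t_k)+\min\{(K/t_k)^{1/2},(Kt_k)^{1/3}\}\big).$$
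Splitting at $t_k=K^{1/5}$ shows that the minima sum to $O(K^{2/5})$. The logarithm is $O(1)$ when $t_k>K$, and it is $O(\ln K)$ in each of the $O(\ln K)$ remaining iterations. The total is thus $O(K^{2/5}+\ln m)$. If $\ln m\le\kappa^{1/2}$, this is $O(Q_2)$.

For larger $m$, we have $Q_1=\kappa$ or $Q_2=\kappa^{1/2}$, respectively, and the standard restart suffices. Given $x\in X$ with $\|x-x^*\|\le r$, compute a $(\delta r/2)$-certificate for $A:=\{z\in X:\|z-x\|\le r\}$. Since $x^*\in A$, (2) and (5) give $\|\bar x-x^*\|\le r/2$. Here $P\le8Lr/\delta$. Start from $r=D$ and repeat until (8) applies. By Lemmas 3 and 4, the total cost is $O(\kappa)$, or $O(\kappa^{1/2})$ in the gradient case. □

## 5. Lower bounds

We hide the solution in a large, well separated set of sign vectors. In the next two lemmas, $k$ and $d$ are positive integers and
$$V\subset\{-80,80\}^d,\qquad\rho:=80\sqrt d,\qquad\|v-v'\|\ge\rho/2\ \text{ for distinct }v,v'\in V.\tag{10}$$

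**Lemma 5.** *Assume (10) and $|V|\ge2\cdot81^k$. Every subspace $E\subset\Re^d$ of codimension at most $2k$ contains a unit vector $u$ such that $u^Tv\ge5$ for at least $|V|/22$ points $v\in V$.*

**Proof:** Consider the points of $V$ with $\|\mathrm{Proj}_E[v]\|<\rho/8$. Their projections on $E^\perp$ lie in a ball of radius $\rho$ and are at least $\rho/4$ apart. Comparing volumes shows that there are at most $9^{2k}\le|V|/2$ of them.

Let $v$ be any other point of $V$, and let $u$ be uniform on the unit sphere of $E$. The variable $Y:=(u^Tv)^2$ satisfies
$$\mathsf EY\ge\rho^2/(64d)=100,\qquad \mathsf EY^2\le3(\mathsf EY)^2.$$
By the Paley–Zygmund inequality, $Y\ge\mathsf EY/4\ge25$ with probability at least $3/16$. By symmetry, $u^Tv\ge5$ with probability at least $3/32$. The expected number of points with $u^Tv\ge5$ is therefore at least $3|V|/64\ge|V|/22$. □

**Lemma 6.** *Assume (10) and $|V|\ge e^{8k}$. For every deterministic method with a local oracle, there are $v\in V$ and a monotone $C^\infty$ mapping $F$ on $\Re^d$, with Lipschitz constant $4$, such that*
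$$F(v)=-v/\rho^2$$
*and the method does not return $v$ within $k-1$ calls. The same holds in the gradient case with Lipschitz constant $8(k+1)$.*

**Proof:** Since $e^{8k}\le2^d$, we have $k+1\le d$. Let $\eta:=1/(k+1)$, and define a square matrix $M$ of order $k+1$ as follows.

* In the monotone case, $M_{ij}=1$ for $j\le i$ and $M_{ij}=-1$ for $j>i$. Put $\mu:=1$.
* In the gradient case, $M=(\eta/2)I$. Put $\mu:=\eta/2$.

In both cases, $p^TMp=\mu\|p\|^2$ for all $p$.

*The mappings.* Suppose that $a^1,\dots,a^j$, with $j\le k+1$, are the columns of a matrix of spectral norm at most 2. Put $\ell_i(x):=(a^i)^Tx-i\eta$. Let $p=p^j(x)$ be the probability vector supported in $\{1,\dots,j\}$ such that
$$p_i>0\quad\Longrightarrow\quad \ell_i(x)-(Mp)_i=\max_{l\le j}\,\{\ell_l(x)-(Mp)_l\}.\tag{11}$$
This is a strongly monotone affine VI on a simplex, so $p$ exists and is unique. Define $F_j(x):=\sum_ip_ia^i$.

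Let $p':=p^j(x')$. Adding the variational inequalities for $p$ and $p'$ gives
$$(F_j(x)-F_j(x'))^T(x-x')\ge\mu\|p-p'\|^2\ge\tfrac\mu4\|F_j(x)-F_j(x')\|^2.$$
Thus $F_j$ is monotone with Lipschitz constant $4/\mu$. In the gradient case, it is the gradient of the convex function
$$f_j(x):=\max_p\Big\{\sum_ip_i\ell_i(x)-\tfrac\eta4\|p\|^2\Big\},$$
where $p$ ranges over the same simplex.

Let $\tilde F_j$ and $\tilde f_j$ be the convolutions of $F_j$ and $f_j$ with a fixed smooth probability density supported in the ball of radius $\eta/16$ about the origin. They are $C^\infty$ and retain the properties just listed.

*The answers.* Let $x^1,\dots,x^{k-1}$ be the calls of the method and $x^k$ its output. If it stops earlier, repeat its output. If it has not stopped after $k-1$ calls, take $x^k=0$.

Start with $V_0:=V$. On receiving $x^t$, apply Lemma 5 to $V_{t-1}$ and the orthogonal complement of $x^1,\dots,x^t,u^1,\dots,u^{t-1}$. This gives a unit vector $u^t$ and the set
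$$V_t:=\{v\in V_{t-1}:(u^t)^Tv\ge5\}.$$
The lemma applies for all $t\le k$, because $e^{8k}/22^{k-1}\ge2\cdot81^k$. Set
$$a^t:=\frac{x^t}{\rho\|x^t\|}-u^t,$$
omitting the first term if $x^t=0$, and answer according to $\tilde F_t$ (or $\tilde f_t$).

At the end, choose $v\in V_k$ and set $a^{k+1}:=-v/\rho^2$, $F:=\tilde F_{k+1}$ and, in the gradient case, $f:=\tilde f_{k+1}$. The $u^t$ are orthonormal, so the matrix with columns $a^i$ has norm at most $1+\sqrt{k+1}/\rho\le2$, as required.

*Consistency.* Fix $t\le k$, and let $i>t$. The orthogonality conditions and $\|a^{k+1}\|=1/\rho$ give
$$\ell_t(x^t)=\|x^t\|/\rho-t\eta,\qquad\ell_i(x^t)\le\|x^t\|/\rho-i\eta.$$
Since $\|a^t-a^i\|\le4$, it follows that $\ell_t(x)-\ell_i(x)\ge\eta/2$ whenever $\|x-x^t\|\le\eta/8$.

For such $x$, let $p:=p^t(x)$. In the monotone case, $(Mp)_t=(Mp)_i=1$. In the gradient case, $(Mp)_t-(Mp)_i\le\eta/2$. Either way,
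$$\ell_i(x)-(Mp)_i\le\ell_t(x)-(Mp)_t,$$
so $p$ also satisfies (11) for $j=k+1$. Hence $F_{k+1}=F_t$ on this ball, and likewise $f_{k+1}=f_t$. The convolutions then agree near $x^t$, so every answer given is correct for $F$ (or $f$).

*The value at $v$.* We have $\ell_{k+1}(v)=-2$ and $\ell_t(v)\le-4-\eta$ for $t\le k$. Thus $\ell_{k+1}(x)-\ell_t(x)>2$ whenever $\|x-v\|\le\eta/8$. The last coordinate vector $p$ satisfies $(Mp)_{k+1}-(Mp)_t\le2$, so it solves (11) throughout this ball. Consequently $F(v)=a^{k+1}=-v/\rho^2$.

Finally, $(u^k)^Tx^k=0$ while $(u^k)^Tv\ge5$, so $x^k\ne v$. □

It remains to place $V$ among the vertices of a simple polytope so that (2) holds with $\delta$ as large as possible.

**Theorem 2.** *There are absolute constants $c>0$ and $\kappa_0$ such that the following hold whenever $L,D,\delta>0$ and $\kappa=LD/\delta\ge\kappa_0$.*

*(a) For every $n\ge\kappa$, there is a product of simplices $X\subset\Re^n$ of diameter at most $D$ with the following property. For every deterministic method with a local oracle, there is a monotone $C^\infty$ mapping $F$ with Lipschitz constant $L$ such that the solution $x^*$ satisfies (2) and (3) with $m=n$, and the method does not return $x^*$ within $c\,Q_1(\kappa,n)$ calls. The same statement holds in the gradient case with $Q_2$ in place of $Q_1$.*

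*(b) The statements in (a) hold for a cube in dimension at most $\kappa^{2/3}$, with the bounds $c\,\kappa^{2/3}$ and $c\,\kappa^{2/5}$, respectively.*

**Proof:** We begin with the Gilbert–Varshamov construction. Among words of length $r$ over $q\ge2$ letters, at most $2^re^{-r/8}(q-1)^{r/4}$ differ from a given word in fewer than $r/4$ places, by Hoeffding's inequality. Greedy selection therefore gives at least
$$\Big(\frac{q\,e^{1/8}}{2(q-1)^{1/4}}\Big)^r\ge q^{r/8}\tag{12}$$
words that pairwise differ in at least $r/4$ places. For $q=2$, the left side equals $e^{r/8}$.

Let $b$ and $r$ be positive integers, and put $q:=\lceil e^{b/8}\rceil$ and $d:=rb$. By the binary case, there are $z^1,\dots,z^q\in\{-80,80\}^b$ that pairwise differ in at least $b/4$ coordinates. Using these as letters in (12), we obtain $V\subset\{z^1,\dots,z^q\}^r$ with $|V|\ge e^{d/64}$. Its points pairwise differ in at least $d/16$ coordinates, so (10) holds. Thus Lemma 6 applies with
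$$k:=\lfloor rb/512\rfloor,$$
provided that this is positive.

Let $\mathbf e_1,\dots,\mathbf e_q$ be the coordinate vectors of $\Re^q$, and define
$$\Sigma:=\operatorname{conv}\{(z^i,\mathbf e_i):i\le q\},\qquad X:=\Sigma^r\subset\Re^{r(b+q)}.$$
Then $\Sigma$ is a simplex, and $r(q-1)$ edges meet at each vertex of $X$. Let $\pi$ be the projection onto the $d$ coordinates occupied by the $z^i$. Distinct vertices $x,x'$ of $X$ satisfy
$$\|\pi x-\pi x'\|\ge80\sqrt b,\qquad\|x-x'\|\le2\|\pi x-\pi x'\|.\tag{13}$$
In particular, $\operatorname{diam}(X)\le D_0:=4\rho$.

Extend a mapping $F$ on $\Re^d$ to $x\mapsto\pi^TF(\pi x)$, and a function $f$ to $f(\pi x)$. This preserves monotonicity and the Lipschitz constant. A method for the extended problem induces one on $\Re^d$, by projecting its calls and its output. Take $F$ and $v$ from Lemma 6 for the induced method, and let $x^*$ be the vertex of $X$ with $\pi x^*=v$.

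Every vertex $x$ has $\|\pi x\|=\rho$. Hence, by (13),
$$\psi(x)=\frac{v^T(v-\pi x)}{\rho^2}=\frac{\|v-\pi x\|^2}{2\rho^2}\ge\delta_0\|x-x^*\|,\qquad\delta_0:=\frac{20\sqrt b}{\rho^2}.$$
By convexity, $\psi(x)\ge\delta_0\|x-x^*\|$ on all of $X$. So $x^*$ solves the VI, and the method does not return it within $k-1$ calls.

Let $L_0$ be the Lipschitz constant from Lemma 6. It equals $4$ in the monotone case and is at most $8rb$ in the gradient case. Therefore
$$\frac{L_0D_0}{\delta_0}=102400\,L_0\,r^{3/2}b\ \le\ \begin{cases}10^6\,r^{3/2}b&\text{in the monotone case},\\ 10^6\,r^{5/2}b^2&\text{in the gradient case}.\end{cases}\tag{14}$$
Replace $X$ by $(D/D_0)X$ and the extended mapping $F$ by $\frac{LD}{L_0D_0}F(D_0\,\cdot/D)$. If the right side of (14) is at most $\kappa$, the new problem has the prescribed constants $L$, $D$ and $\delta$. Put $\kappa':=\kappa/10^6$.

(a) In the monotone case, choose
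$$b:=\lfloor\min\{\ln n,\kappa'\}\rfloor,\qquad r:=\lfloor(\kappa'/b)^{2/3}\rfloor.$$
In the gradient case, choose
$$b:=\lfloor\min\{\ln n,\sqrt{\kappa'}\}\rfloor,\qquad r:=\lfloor(\kappa'/b^2)^{2/5}\rfloor.$$
For $\kappa_0$ large, these are positive integers, and the right side of (14) is at most $\kappa$. Since $n\ge\kappa$,
$$r(b+q)\le10^{-4}n^{2/3}(\ln n+2n^{1/8})\le n.$$
Appending zero coordinates therefore places $X$ in $\Re^n$, and (3) holds with $m=n$.

In the two cases, $rb$ is at least $\frac12\kappa'^{\,2/3}b^{1/3}$ and $\frac12\kappa'^{\,2/5}b^{1/5}$, respectively. These are at least constant multiples of $Q_1(\kappa,n)$ and $Q_2(\kappa,n)$. For $\kappa_0$ large, the same is true of $k-1$.

(b) Take $b=1$, with $r$ given by the same formulas. Use $\Sigma:=[-80,80]$ and let $\pi$ be the identity. Then $X$ is a cube of dimension $r$, (13) still holds, and the rest of the argument is unchanged. □

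## 6. Concluding remarks

For large $\kappa$ and $m=n\ge\kappa$, Theorems 1 and 2 determine the deterministic cost of the finite termination in [18, Theorem 4] up to absolute constants. When the active constraint gradients are independent and $n\ge\kappa$ is polynomial in $\kappa$, the optimal exponent of $\kappa$ is $2/3$, and it is $2/5$ for convex minimization. No choice of D-gap parameters or deterministic descent method can lower these exponents, even on a cube and with exact Jacobians.

We have not treated randomized methods or determined the exact complexity for $n<\kappa$. We also do not know whether the bounds of Theorem 1 can be attained with polynomial arithmetic work, or by a descent method for the D-gap function.
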